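# A Cube-Root Law for Short-Step Decomposition of Norm-Bounded Stochastic Linear Programs with Random Right-Hand Sides in a Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract** Logarithmic-barrier decomposition solves a two-stage stochastic linear program with $K$ scenarios in a number of short steps proportional to $\sqrt K$, in any Hilbert space. We determine how far this rate can be improved for random right-hand sides. We assume that the first-stage decision and the technology data are bounded in norm, that the second stage has fixed size and conditioning, and that the right-hand sides are independent across scenarios and satisfy a density bound. A modified decomposition algorithm then reduces the rate to $K^{1/3}$ with high probability, independently of the dimension. We prove a matching lower bound of $\Omega(K^{1/3}\ln(1/\epsilon))$ short steps for accuracy $\epsilon\le K^{-2}$, on a sampled simple-recourse problem of dimension about $K^{2/3}$. It holds for every sequence of self-concordant functions chosen without knowledge of the random first-stage cost, whether or not the sequence comes from a barrier. The exponent returns to $1/2$ if we drop the randomness or the fixed norm bound, or allow second stages with $O(\ln K)$ constraints.

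**Keywords** Stochastic programming · Hilbert space · Interior-point methods · Self-concordance · Lower bounds

**Mathematics Subject Classification** 90C05 · 90C15 · 90C48 · 90C51 · 90C60

## 1 Introduction

Stochastic control and estimation lead to two-stage problems whose decisions are functions and whose scenarios are sampled. Both the dimension and the number of scenarios $K$ can then be very large. Alzalg [1] carried the decomposition method of Zhao [2] to a Hilbert space. For $m_1$ first-stage and $m_2$ second-stage constraints, he stated the bounds $O(\sqrt{m_1+Km_2}\,\ln(\mu^0/\epsilon))$ for short steps and $O((m_1+Km_2)\ln(\mu^0/\epsilon))$ for long steps. Neither involves the space. We ask what dependence on $K$ is unavoidable if this feature is to be kept.

We first recall the known ways of reducing that dependence. The universal barrier [3] and the method of Lee and Sidford [4] replace the number of constraints by a dimension or a rank. In a Hilbert space the rank can be proportional to $K$. Mehrotra and Özevin [5] obtained a scenario-independent bound under a self-concordance hypothesis on the random data. The smoothed analysis of Dunagan, Spielman and Teng [6] controls the logarithmic factor and retains the square root. Portnoy and Koenker [7] used noisy data to reduce finite-dimensional quantile regression to subproblems with about $K^{2/3}$ observations, by a balance related to the one below.

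Lower bounds have mostly concerned a single barrier. Nesterov and Nemirovskii [3, Proposition 2.3.6] showed that a corner formed by $n$ independent constraints forces a barrier parameter of at least $n$. This is the closest predecessor of our lower bound; see [8, 9] for other geometric obstructions. Nesterov and Todd [10] bounded short-step methods by Riemannian distances, and [11, 12] gave exponential lower bounds on specially scaled programs. A decomposition method, however, follows a family of smoothed recourse functions, and this family need not come from one barrier.

We show that, under the assumptions of Section 3, the optimal exponent for short steps is $1/3$. The lower bound (Theorems 7.1 and 7.2) applies to arbitrary sequences of self-concordant functions that may depend on the scenarios but not on the first-stage cost. For the upper bound (Theorems 6.1 and 6.2) we replace $-\ln s$ in the second stage by $-\ln(1-e^{-s/\sigma})$. At any decision, only about $K\sigma$ scenarios are expected to lie within distance $\sigma$ of a change of basis. Discounting all the others on a ball of radius $R$ costs $R^2/\sigma^2$. The best $\sigma$ makes both terms of order $(KR)^{2/3}$. To our knowledge, neither bound was known.

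We use several existing devices. These are third-derivative bounds of the kind introduced by Bach [13], Euclidean regularization of a barrier metric [14], circuit imbalance [15], Gaussian change of measure as in margin bounds [16], and averaging over sign vectors as in [8]. One example adapts the folding construction of Ben-Tal and Nemirovski [17].

Section 2 fixes the notation, and Section 3 gives the problem and the assumptions. Sections 4 and 5 study the modified recourse function. Section 6 analyzes the algorithms, Section 7 proves the lower bounds, and Section 8 concludes.

## 2 Preliminaries

Let $\mathcal H$ be a real Hilbert space, and let $\mathcal D$ denote Fréchet differentiation in $x$. We call $f$ *$\mu$-self-concordant* if it is convex and $C^3$ on a nonempty bounded open convex set, has a boundedly invertible Hessian, tends to infinity at the boundary, and satisfies

$$|\mathcal D^3f(x)(\xi,\xi,\xi)|\le 2\mu\|\xi\|_x^3,\qquad\text{where }\|\xi\|_x^2:=\mu^{-1}\mathcal D^2f(x)(\xi,\xi).$$

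Functions equal $+\infty$ outside their domains. The *proximity* of $x$ is $\delta:=\sup_{\xi\ne0}|\mathcal Df(x)(\xi)|/(\mu\|\xi\|_x)$. Such an $f$ has a unique minimizer $x^*$. We use the following standard facts [18, Section 4.1]; see [19] for the infinite-dimensional theory.

- **(F1)** $f(x+\xi)\ge f(x)+\mathcal Df(x)(\xi)+\mu\big(\|\xi\|_x-\ln(1+\|\xi\|_x)\big)$.
- **(F2)** If $\delta<1$, then $\|x^*-x\|_x\le\delta/(1-\delta)$ and $f(x)-f(x^*)\le\mu(-\delta-\ln(1-\delta))$. A full Newton step gives proximity at most $\delta^2/(1-\delta)^2$.
- **(F3)** A Newton step of size $1/(1+\delta)$ decreases $f$ by at least $\mu(\delta-\ln(1+\delta))$.

For a convex function $f$ and a cost $c\in\mathcal H$, we write

$$\operatorname{gap}(x;f,c):=\langle c,x\rangle+f(x)-\min_{x'}\{\langle c,x'\rangle+f(x')\}.$$

A *circuit* of a subspace of $\mathbb R^m$ is a nonzero vector $g$ of that subspace with minimal support, normalized by $\|g\|_1=1$. Every vector $z$ of the subspace is a nonnegative combination of circuits $g$ such that $g_jz_j>0$ whenever $g_j\ne0$ [20].

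## 3 Problem Formulation and Assumptions

### 3.1 Problem Formulation

We consider the problem of [1] with a norm bound on the first stage:

$$\min\ \langle c,x\rangle+\sum_{k=1}^K\varrho^{(k)}(x)\quad\text{s.t.}\quad\langle a_i,x\rangle\le b_i\ \ (1\le i\le m_1),\quad\|x\|\le R, \tag{1}$$

$$\varrho^{(k)}(x):=\min\{\langle d^{(k)},y\rangle:\ \mathcal W^{(k)}y\le h^{(k)}-\mathcal T^{(k)}x,\ y\in\mathcal G^{(k)}\}.$$

Here $\mathcal G^{(k)}$ is a closed subspace, and $\mathcal W^{(k)},\mathcal T^{(k)}:\mathcal H\to\mathbb R^{m_2}$ have rows $w_j^{(k)},t_j^{(k)}\in\mathcal H$. Probabilities are absorbed into $d^{(k)}$. The first-stage subspace of [1] is itself a Hilbert space, so we take it to be $\mathcal H$.

Let $\varphi$ equal $\sum_k\varrho^{(k)}$ on the feasible set and $+\infty$ elsewhere. Put $L_k:=\mathcal W^{(k)}\mathcal G^{(k)}\subseteq\mathbb R^{m_2}$ and $r^{(k)}(x):=h^{(k)}-\mathcal T^{(k)}x$. Let $\mathcal F_0$ be the set of points that satisfy the first-stage constraints strictly and for which every $r^{(k)}(x)+L_k$ contains a positive vector.

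**Assumption 3.1** *The set $\mathcal F_0$ is nonempty, and for each $k$ there is $\bar z^{(k)}>0$ with $d^{(k)}+\sum_j\bar z_j^{(k)}w_j^{(k)}\perp\mathcal G^{(k)}$.*

**Assumption 3.2** *All $\|t_j^{(k)}\|\le1$. Each $L_k^\perp$ has at most $M\ge1$ circuits up to sign, and their nonzero entries have absolute value at least $1/\chi$, where $\chi\ge1$.*

**Assumption 3.3** *Conditionally on the operators $\mathcal T^{(k)}$ and the subspaces $L_k$, the vectors $h^{(1)},\dots,h^{(K)}$ are independent. For every circuit $g$ of $L_k^\perp$, the variable $g^{\mathsf T}h^{(k)}$ has a conditional density bounded by $\Lambda$.*

Assumption 3.1 is strict primal and dual feasibility. We can always take $M\le2^{m_2}$, and for fixed recourse $\chi$ does not depend on $K$. Assumption 3.3 holds, for example, if all entries of the right-hand sides are conditionally independent with densities at most $\Lambda/m_2$. No lower bound on a density, and no strong convexity, is assumed.

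### 3.2 An Example Model

Let $e_1,e_2,\dots$ be orthonormal, $m_1=0$ and $R=1$. Draw $K$ independent pairs $(i_k,h_k)$. The index $i_k$ has a prescribed distribution, and $h_k$ is uniform on $[0,1]$ and independent of $i_k$. Set

$$\varrho^{(k)}(x):=\tfrac1K\big(\langle e_{i_k},x\rangle-h_k\big)_+=\min\{y/K:\ -y\le0,\ -y\le h_k-\langle e_{i_k},x\rangle\}. \tag{2}$$

This is a surplus penalty against a random demand. All three assumptions hold, with $m_2=2$, $M=1$ and $\chi=\Lambda=2$.

### 3.3 The Barrier Problem

Define

$$\kappa:=\max\{1,(KM\Lambda R)^{2/3}\},\qquad\sigma:=R/\sqrt\kappa,\qquad\nu:=m_1+13m_2\chi^2\kappa,\qquad\vartheta:=\sqrt{\chi^2+m_2}.$$

Note that $1\le\vartheta\le\sqrt\nu$. For $s>0$, let $\psi(s):=-\ln(1-e^{-s/\sigma})$ and $q(s):=\sigma(1-e^{-s/\sigma})$. Since $\psi''(s)=1/(4\sigma^2\sinh^2(s/2\sigma))$, we have

$$\psi'=-q\psi'',\qquad q^2\psi''=e^{-s/\sigma},\qquad\psi'''=-\psi''\sqrt{\sigma^{-2}+4\psi''}. \tag{3}$$

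In terms of the slack $s=r^{(k)}(x)-\mathcal W^{(k)}y$, the second-stage objective equals $\bar z^{(k)\mathsf T}(s-r^{(k)}(x))$. We put

$$\rho^{(k)}(\mu,x):=\min\Big\{\bar z^{(k)\mathsf T}(s-r^{(k)}(x))+\mu\sum_j\psi(s_j):\ s\in r^{(k)}(x)+L_k,\ s>0\Big\}, \tag{4}$$

$$F_0(x):=-\sum_i\ln(b_i-\langle a_i,x\rangle)-\ln(R^2-\|x\|^2)+\frac{\chi^2}{8\sigma^2}\|x\|^2,$$

$$\eta(\mu,x):=\langle c,x\rangle+\sum_k\rho^{(k)}(\mu,x)+\mu F_0(x).$$

The problems (4) are solved separately for each scenario, as in [1]. We write $\|\xi\|_{\mu,x}$ and $\delta(\mu,x)$ for the local norm and the proximity associated with $\eta(\mu,\cdot)$.

## 4 Fréchet Derivatives of the Recourse Function

Fix a scenario and omit its index. The objective in (4) is coercive and strictly convex. Its minimizer $s$ is therefore unique, and it is smooth in $(\mu,x)$ by the implicit function theorem. The optimality condition is

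$$z:=-\mu\psi'(s)\in\bar z+L^\perp, \tag{5}$$

where scalar functions act entrywise.

Let $Q:=\operatorname{diag}\psi''(s)$, $\|v\|_Q^2:=v^{\mathsf T}Qv$ and $q:=q(s)$. Let $Pv$ be the element of $v+L$ with the least $Q$-norm. It is characterized by $QPv\in L^\perp$, and $P$ is a $Q$-orthogonal projection.

The derivative $u:=\mathcal Ds(\xi)$ lies in $-\mathcal T\xi+L$, and (5) gives $Qu\in L^\perp$. Thus $u=-P\mathcal T\xi$. Using $u+\mathcal T\xi\in L$, we obtain

$$\mathcal D\rho(\xi)=z^{\mathsf T}\mathcal T\xi,\qquad\mathcal D^2\rho(\xi,\xi)=\mu\|u\|_Q^2,\qquad\mathcal D^3\rho(\xi,\xi,\xi)=\mu\sum_j\psi'''(s_j)u_j^3. \tag{6}$$

In the last formula only the variation of $Q$ contributes, because $u$ varies within a fixed coset of $L$ and $Qu\perp L$.

Next let $\dot s:=\mu\,\partial_\mu s\in L$. By (3) and (5), $\partial_\mu z=Q(q-\dot s)\in L^\perp$, so $q-\dot s=Pq$. Consequently,

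$$\partial_\mu\mathcal D\rho(\xi)=-(Pq)^{\mathsf T}Qu,\qquad\mu\,\partial_\mu\|u\|_Q^2=\sum_j\psi'''(s_j)\dot s_ju_j^2. \tag{7}$$

## 5 Fundamental Properties of the Recourse Function

The closeness of scenario $k$ to a change of basis is measured by

$$Y_k(x):=\max_g\exp\big(-|g^{\mathsf T}r^{(k)}(x)|/\sigma\big).$$

The maximum is over the circuits of $L_k^\perp$, and $Y_k:=0$ if there are none.

**Lemma 5.1** *In scenario $k$, for all $\mu>0$, $x\in\mathcal F_0$ and $v\in\mathbb R^{m_2}$,*

$$\|Pv\|_\infty\le\chi\|v\|_\infty,\qquad\|Pq\|_Q^2\le m_2\chi^2Y_k(x).$$

*Proof* Let $p=Pv$ and suppose $p_j\ne0$. Since $Qp\in L^\perp$, there is a circuit $g$ with $g_j\neq0$ whose nonzero entries have the signs of the corresponding entries of $p$. Hence $|p_j|/\chi\le g^{\mathsf T}p=g^{\mathsf T}v\le\|v\|_\infty$.

For the second bound, order the indices so that $s_1\le\dots\le s_{m_2}$. Scanning them in this order, select a set $B$ whose coordinate functionals form a basis of the dual space of $L$. There is a vector $p\in q+L$ that vanishes on $B$.

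For each $j\notin B$, there is a circuit $g$ with $g_j\ne0$ that is supported on $\{j\}\cup\{i\in B:i<j\}$. The function $q(\cdot)$ is increasing, so

$$|p_j|=|g^{\mathsf T}q|/|g_j|\le\chi q_j,\qquad s_j\ge|g^{\mathsf T}s|=|g^{\mathsf T}r|.$$

By (3), $\|Pq\|_Q^2\le\|p\|_Q^2\le\chi^2\sum_{j\notin B}e^{-s_j/\sigma}\le m_2\chi^2Y_k(x)$. □

Randomness enters the upper bound only through the next lemma.

**Lemma 5.2** *With probability at least $1-e^{-\kappa}$,*

$$S(x):=\sum_kY_k(x)\le11\kappa\qquad\text{for all }\|x\|\le R. \tag{8}$$

*Proof* Condition as in Assumption 3.3. The function $S$ depends only on the projection of $x$ onto the finite-dimensional span $E$ of the $t_j^{(k)}$. We may therefore assume $x\in E$. Let $Z$ be an independent standard Gaussian vector in $E$.

For fixed $x$, we have $\mathbb E_hY_k(x)\le2M\Lambda\sigma$. Also $e^t\le1+2t$ on $[0,1]$. Independence gives

$$\mathbb E_he^{S(x)}\le e^{4KM\Lambda\sigma}\le e^{4\kappa}.$$

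By Fubini's theorem and Markov's inequality, $\mathbb E_Ze^{S(\sigma Z)}\le e^{5\kappa}$ with probability at least $1-e^{-\kappa}$. We work on this event.

For a circuit $g$, the Gaussian variable $g^{\mathsf T}\mathcal T^{(k)}Z$ has variance at most one. A standard normal variable $G$ satisfies $\mathbb Ee^{-|G|}>1/2$. Choosing the circuit that attains $Y_k(x)$, we get $\mathbb E_ZY_k(x+\sigma Z)\ge Y_k(x)/2$.

The relative entropy of $x+\sigma Z$ with respect to $\sigma Z$ is $\|x\|^2/(2\sigma^2)$. The variational inequality for relative entropy now gives, for every $x\in E$ with $\|x\|\le R$,

$$\tfrac12S(x)\le\mathbb E_ZS(x+\sigma Z)\le\frac{\|x\|^2}{2\sigma^2}+\ln\mathbb E_Ze^{S(\sigma Z)}\le\frac\kappa2+5\kappa.\qquad\square$$

**Theorem 5.1** *Suppose that Assumptions 3.1 and 3.2 and inequality (8) hold. Then, for all $\mu>0$, $x\in\mathcal F_0$ and $\xi\in\mathcal H$:*

*(i) $\eta(\mu,\cdot)$ is $\mu$-self-concordant on $\mathcal F_0$;*

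*(ii) $|\partial_\mu\mathcal D\eta(\mu,x)(\xi)|\le\sqrt\nu\,\|\xi\|_{\mu,x}$;*

*(iii) $\big|\mu\,\partial_\mu\|\xi\|_{\mu,x}^2\big|\le2\vartheta\|\xi\|_{\mu,x}^2$.*

*Proof* (i) The quadratic term of $F_0$ makes the Hessian invertible. All terms of $\eta$ are bounded below on $\mathcal F_0$. Suppose that $\eta$ is bounded above along a convergent sequence. Then the first-stage constraints hold strictly in the limit, and the second-stage slacks stay in a compact subset of the open orthant. The limit therefore belongs to $\mathcal F_0$, which proves that $\eta$ diverges at the boundary.

Lemma 5.1 gives $|u_j|\le\chi\|\xi\|$, and hence

$$\frac{u_j^2}{4\sigma^2}+\psi''(s_j)u_j^2\le\|\xi\|_{\mu,x}^2.$$

By (3), $|\psi'''(s_j)u_j^3|\le2\psi''(s_j)u_j^2\,\|\xi\|_{\mu,x}$. Each logarithmic term of $F_0$ is $1$-self-concordant in the sense of the third-derivative inequality. Its third derivative is thus also at most $2\|\xi\|_{\mu,x}$ times its second derivative. Summing and using (6) proves (i).

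(ii) Each logarithmic term of $F_0$ is a barrier with parameter one. Including the quadratic term, we get

$$|\mathcal DF_0(\xi)|^2\le(m_1+1+\chi^2\kappa/4)\,\mathcal D^2F_0(\xi,\xi).$$

By (7) and Lemma 5.1, scenario $k$ contributes at most $(m_2\chi^2Y_k(x))^{1/2}\|u\|_Q$ to the left side of (ii). The Cauchy–Schwarz inequality and (8) prove (ii), since $m_1+1+\chi^2\kappa/4+11m_2\chi^2\kappa\le\nu$.

(iii) From $\dot s=q-Pq$ we get $\|\dot s\|_\infty\le2\chi\sigma$ and $\|\dot s\|_Q^2\le\|q\|_Q^2\le m_2$. By (3), $|\psi'''(s_j)\dot s_j|\le2\vartheta\psi''(s_j)$. Now apply (7). □

Part (ii) is the counterpart of [1, Lemma 5.2], with $\nu$ in place of $m_1+Km_2$. By (iii), for $\gamma\in(0,1)$ the local norms at a fixed point belonging to any two parameters in $[\gamma\mu,\mu]$ differ by a factor of at most $\gamma^{-\vartheta}$.

## 6 Decomposition Algorithms and Complexity

Let $\beta:=(2-\sqrt3)/2<1/6$ and $\mu_*:=\epsilon/(2Km_2+2\nu+1)$.

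> **Algorithm 6.1** Choose $\gamma\in(0,1)$, $\mu^0>\mu_*$ and $x^0\in\mathcal F_0$ with $\delta(\mu^0,x^0)\le\beta$. Set $(\mu,x):=(\mu^0,x^0)$.
>
> **While** $\mu>\mu_*$:
> 1. Set $\mu:=\gamma\mu$.
> 2. Solve (4) for every scenario, and assemble the derivatives of $\eta$ from (6).
> 3. If $\delta(\mu,x)>\beta$, take a Newton step of size $\theta$ for $\eta(\mu,\cdot)$ and return to step 2.

The short-step version uses $\gamma=e^{-1/(12\sqrt\nu)}$ and $\theta=1$. The long-step version uses any fixed $\gamma$ and $\theta=1/(1+\delta)$. The two lemmas below assume the hypotheses of Theorem 5.1.

**Lemma 6.1** *If $\delta(\mu,x)\le\beta$, then $\operatorname{gap}(x;\varphi,c)\le(2Km_2+2\nu+1)\mu$.*

*Proof* Let $x'$ be feasible. In each scenario, the vector $z$ in (5) is dual feasible, and $z^{\mathsf T}s\le m_2\mu$ because $t\le e^t-1$. Hence $\varrho(x)\le m_2\mu-z^{\mathsf T}r(x)$ and $\varrho(x')\ge-z^{\mathsf T}r(x')$.

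Each logarithmic term of $F_0$ contributes at most one to $\mathcal DF_0(x)(x'-x)$, and the quadratic term contributes at most $\chi^2\kappa/8$. Thus $\mathcal DF_0(x)(x'-x)\le\nu$. By (6),

$$\langle c,x-x'\rangle+\varphi(x)-\varphi(x')\le(Km_2+\nu)\mu-\mathcal D\eta(\mu,x)(x'-x). \tag{9}$$

This holds for every $x\in\mathcal F_0$. It shows that the minimizer $x(\mu)$ of $\eta(\mu,\cdot)$ has gap at most $(Km_2+\nu)\mu$. Apply (9) again with $x'=x(\mu)$. By (F2), its last term is at most $\mu\beta^2/(1-\beta)\le\mu$ in absolute value. Adding the two bounds proves the lemma. □

**Lemma 6.2** *Let $\delta(\mu,x)\le\beta$, $\mu'=\gamma\mu$ and $\Theta:=\nu\gamma^{-2\vartheta}(1/\gamma-1)^2$. Then*

$$\eta(\mu',x)-\min\eta(\mu',\cdot)\le(3\Theta+1/\gamma)\mu'.$$

*Proof* Put $\xi=x(\mu')-x$ and $\phi_m(t)=\eta(m,x+t\xi)$. Define

$$A:=\int_0^1(1-t)\phi_\mu''\,dt=\phi_\mu(1)-\phi_\mu(0)-\phi_\mu'(0),\qquad A':=\int_0^1t\phi_{\mu'}''\,dt=\phi_{\mu'}(0)-\phi_{\mu'}(1).$$

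We must bound $A'$. For $m\in[\mu',\mu]$, Theorem 5.1(iii) gives

$$\|\xi\|_{m,x+t\xi}^2\le\gamma^{-2\vartheta}\big((1-t)\phi_\mu''(t)+t\phi_{\mu'}''(t)\big)/\mu'.$$

Integrating Theorem 5.1(ii) over $m$ and $t$ therefore yields

$$A+A'\le|\phi_\mu'(0)|+\sqrt{\Theta\mu'(A+A')}.$$

By (F1) and the inequality $t-\ln(1+t)\ge t/2-1/5$, we have $|\phi_\mu'(0)|\le\beta\mu\|\xi\|_{\mu,x}\le A/3+\mu/15$. The square root is at most $(A+A')/3+3\Theta\mu'/4$. Thus $A+A'\le\mu/5+9\Theta\mu'/4$. □

The next two theorems hold under Assumptions 3.1–3.3, simultaneously for all $c$, on the event (8). That event has probability at least $1-e^{-\kappa}$.

**Theorem 6.1** *The short-step algorithm returns an $\epsilon$-optimal point after at most $\lceil12\sqrt\nu\ln(\mu^0/\mu_*)\rceil$ Newton steps. For fixed $m_2,\chi,\Lambda,R$, this is $O(\sqrt{m_1+K^{2/3}}\,\ln(\mu^0/\mu_*))$.*

*Proof* If $\delta(\mu,x)\le\beta$, then Theorem 5.1(ii) and (iii) give

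$$\delta(\gamma\mu,x)\le\gamma^{-1-\vartheta}\big(\beta+(1-\gamma)\sqrt\nu\big)\le e^{1/6}(\beta+1/12)\le2\beta.$$

By (F2), one Newton step restores proximity at most $(2\beta/(1-2\beta))^2=\beta$. Lemma 6.1 gives the accuracy. □

**Theorem 6.2** *The long-step algorithm returns an $\epsilon$-optimal point and takes $O(\nu\gamma^{-2\vartheta-2})$ Newton steps per update of $\mu$. For fixed $\gamma,m_2,\chi,\Lambda,R$, the total is $O((m_1+K^{2/3})(1+\ln(\mu^0/\mu_*)))$.*

*Proof* By (F3), every inner step decreases $\eta(\mu,\cdot)$ by at least an absolute constant times $\mu$. Apply Lemmas 6.1 and 6.2. □

**Remark 6.1** Suppose that $m_1=0$ and that all second-stage dual feasible points satisfy $\sum_k\|z^{(k)}\|_1\le Z_0$. Then $0\in\mathcal F_0$ by Gordan's theorem, and (6) gives $\delta(\mu,0)\le R(\|c\|+Z_0)/\mu$. We may therefore start from $x^0=0$ and $\mu^0=R(\|c\|+Z_0)/\beta$.

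**Remark 6.2** The logarithmic barrier does not permit this choice of $\gamma$. Take $\mathcal H=\mathbb R$, $R=1$, and second-stage constraints $x\le h_k$ with $h_k$ uniform on $[2,3]$. The barrier is $F(x)=-\sum_k\ln(h_k-x)-\ln(1-x^2)$. Choose $c$ so that $0$ is central for $\mu$. Its proximity for $\gamma\mu$ is

$$(1/\gamma-1)\frac{F'(0)}{\sqrt{F''(0)}}\ge(1/\gamma-1)\frac{K/3}{\sqrt{K/4+2}}.$$

Bounded proximity thus forces $1-\gamma=O(K^{-1/2})$.

## 7 Lower Bounds

### 7.1 Self-Concordant Homotopies

We keep only the following features of Algorithm 6.1.

**Definition 7.1** Let $c$ be a random cost. A *homotopy of length $\ell$* consists of a point $x^0$ and functions $f_1,\dots,f_\ell$, where $f_j$ is $\mu_j$-self-concordant. These may depend on $\varphi$ and on the distribution of $c$, but not on its realization.

For $j\ge1$, let $x^j$ minimize $\langle c,\cdot\rangle+f_j$, and put

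$$N_j:=\mu_j^{-1}\,\mathbb E_c\operatorname{gap}(x^{j-1};f_j,c).$$

The homotopy has *accuracy $\epsilon$* if $\mathbb E_c\operatorname{gap}(x^\ell;\varphi,c)\le\epsilon$. It is *short-step* if, for every $j$ and almost every $c$, the point $x^{j-1}$ has proximity at most $1/2$ for $\langle c,\cdot\rangle+f_j$.

The $f_j$ need not be decomposable, computable, or related to one another, and the $\mu_j$ need not be monotone. By (F2), a short-step homotopy has $N_j\le1$. In general, $N_j$ is the quantity that the analysis of damped Newton steps bounds, as in Lemma 6.2.

**Definition 7.2** Let $c(\lambda):=\bar c-\sum_{i=1}^n\lambda_i\zeta_i$, where $\bar c,\zeta_i\in\mathcal H$. A feasible point $x^*$ is a *corner of order $n$ and size $\tau>0$* for these costs if $\Phi(\lambda):=\operatorname{gap}(x^*;\varphi,c(\lambda))$ has two properties:

- $\Phi$ vanishes on $[0,1]^n$;
- $\Phi(\lambda)\ge\tau|\lambda_i|$ whenever $\lambda_i<0$ and all other coordinates lie in $[0,1]$.

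We associate a cost distribution with a corner. Choose $v\in\{\pm1\}^n$, $s\in[-1,1]$ and $i\in\{1,\dots,n\}$ independently and uniformly. With equal probabilities, take one of the following segments, parametrized by $t\in[-1,1]$:

- a *diagonal* segment, $\lambda(t)=\frac12(\mathbf 1+tv)$;
- a *crossing* segment, obtained from $\frac12(\mathbf 1+sv)$ by replacing its $i$th coordinate with $t$.

Finally, choose $t$ uniformly and set $c=c(\lambda(t))$.

Our tool is the *Jensen gap* of a convex function $\phi$ on $[-1,1]$,

$$J(\phi):=\tfrac12\int_{-1}^1\phi(t)\,dt-\phi(0)\ge0.$$

It is unchanged by adding an affine function. For $\phi$ of class $C^1$ and $C^2$ respectively, integration by parts gives

$$J(\phi)=\tfrac12\int_{-1}^1\operatorname{sgn}(t)(1-|t|)\phi'(t)\,dt=\tfrac14\int_{-1}^1(1-|t|)^2\phi''(t)\,dt. \tag{10}$$

For a convex function $\Psi$ on $\mathbb R^n$, let $J_\Psi$ be the Jensen gap of its restriction to the random segment. Define

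$$\mathsf d(\Psi):=\Big(\mathbb E\big(\sqrt{J_\Psi}-\sqrt{J_\Phi}\big)^2\Big)^{1/2}.$$

By Definition 7.2, $J_\Phi=0$ on diagonal segments and $J_\Phi\ge\tau/4$ on crossing segments. To a function $f$ we attach

$$\Psi_f(\lambda):=-\min_x\{\langle c(\lambda),x\rangle+f(x)\}.$$

Then $\Psi_\varphi-\Phi$ is affine, so $\mathsf d(\Psi_\varphi)=0$.

The first lemma will show that one update changes $\mathsf d$ by at most $3\sqrt{N_j\mu_j}$. The second shows that a $\mu$-self-concordant function has $\mathsf d$ at least of order $\sqrt{n\mu}$, for small $\mu$.

**Lemma 7.1** *Let $\phi_0,\phi_1$ be finite convex functions on $\mathbb R$, with $\phi_0\in C^1$. Suppose that a measurable function $\Delta\ge0$ satisfies*

$$\phi_1(t')\ge\phi_1(t)+\phi_0'(t)(t'-t)-\Delta(t)\qquad(t,t'\in[-1,1]).$$

*Then $|\sqrt{J(\phi_0)}-\sqrt{J(\phi_1)}|\le3\sqrt{\bar\Delta}$, where $\bar\Delta:=\frac12\int_{-1}^1\Delta$.*

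*Proof* Subtract the same affine function from both functions so that $\phi_1\ge0=\phi_1(0)$. Write $J_0,J_1$ for the two Jensen gaps, and let $0<\alpha<1$.

First take $t'=t+\alpha\operatorname{sgn}(t)(1-|t|)$ and average over $t$. The average of $\phi_1(t')$ is at most $J_1/(1-\alpha)$. By (10),

$$J_0\le\frac{J_1}{1-\alpha}+\frac{\bar\Delta}\alpha.$$

Optimizing over $\alpha$ gives $\sqrt{J_0}\le\sqrt{J_1}+\sqrt{\bar\Delta}$.

Next take $t'=t-\alpha\operatorname{sgn}(t)(1-|t|)$. Convexity gives $\int_{-\alpha}^\alpha\phi_1\le\alpha^2\int_{-1}^1\phi_1$. Hence the average of $\phi_1(t')$ is

$$\frac1{1+\alpha}\Big(J_1+\tfrac12\int_{-\alpha}^\alpha\phi_1\Big)\le\frac{1+\alpha^2}{1+\alpha}J_1.$$

It follows that

$$J_0\ge\frac{1-\alpha}{1+\alpha}J_1-\frac{\bar\Delta}\alpha\ge J_1-2\alpha J_1-\frac{\bar\Delta}\alpha.$$

The resulting lower bound on $J_0$ is also trivially true for $\alpha\ge1$. Optimizing gives $J_1-J_0\le\sqrt{8\bar\Delta J_1}$, and so $\sqrt{J_1}-\sqrt{J_0}\le\sqrt{8\bar\Delta}$. □

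**Lemma 7.2** *If $f$ is $\mu$-self-concordant, then $\mathsf d(\Psi_f)\ge\frac1{40}\sqrt{\min\{\tau,n\mu\}}$.*

*Proof* Write $\Psi=\Psi_f$. Call a crossing segment *good* if $J_\Psi\ge\tau/16$ on it. On every other crossing segment, $(\sqrt{J_\Psi}-\sqrt{J_\Phi})^2\ge\tau/16$. If a random crossing segment fails to be good with probability more than $1/3$, then $\mathsf d(\Psi)^2\ge\tau/96$ and we are done. Assume the contrary.

Let $\phi$ be the restriction of $\Psi$ to a good segment in direction $i$. Differentiate the optimality condition that defines $\Psi$. With $\xi=(\nabla^2f)^{-1}\zeta_i$, evaluated at the minimizer, we find

$$\phi''=\mathcal D^2f(\xi,\xi)>0,\qquad\phi'''=-\mathcal D^3f(\xi,\xi,\xi).$$

Thus $(\phi'')^{-1/2}$ is Lipschitz with constant $\mu^{-1/2}$. By (10), $\max_{[-1,1]}\phi''\ge6J(\phi)\ge3\tau/8$. Put $\bar\mu=\min\{\tau,\mu\}$. Throughout $[-1,1]$ we obtain

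$$\phi''\ge\big(\sqrt{8/(3\tau)}+2/\sqrt\mu\big)^{-2}\ge\bar\mu/14. \tag{11}$$

Now consider diagonal segments. By (10), with $s$ uniform on $[-1,1]$,

$$\mathbb E_vJ_\Psi=\frac12\sum_{i=1}^n\mathbb E_{s,v}\Big[\operatorname{sgn}(s)(1-|s|)\,v_i\,\partial_i\Psi\big(\tfrac12(\mathbf 1+sv)\big)\Big].$$

Fix $i$, $s$ and the other entries of $v$. The two points given by $v_i=\pm1$ lie on one crossing segment. If $\phi$ is the restriction of $\Psi$ to it, the average of $\operatorname{sgn}(s)v_i\partial_i\Psi$ over $v_i$ is

$$\tfrac12\Big[\phi'\big(\tfrac{1+|s|}2\big)-\phi'\big(\tfrac{1-|s|}2\big)\Big].$$

This is nonnegative by convexity. By (11), it is at least $|s|\bar\mu/28$ when the segment is good. The function $|s|(1-|s|)$ has mean $1/6$ and maximum $1/4$. Therefore

$$\mathbb E_vJ_\Psi\ge\frac{n\bar\mu}{56}\Big(\frac16-\frac14\cdot\frac13\Big)=\frac{n\bar\mu}{672}.$$

Diagonal segments have probability $1/2$ and satisfy $J_\Phi=0$. Hence $\mathsf d(\Psi)^2\ge n\bar\mu/1344$, which implies the claim. □

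**Theorem 7.1** *Suppose that $\varphi$ has a corner of order $n$ and size $\tau$, and let $c$ have the associated distribution. Every homotopy of accuracy $\epsilon$ satisfies*

$$\sum_{j=1}^\ell\sqrt{N_j}\ \ge\ \frac{\sqrt n}{240}\,\ln\frac{\tau}{14400\,\epsilon}.$$

*In particular, the right side bounds the length of every short-step homotopy of accuracy $\epsilon$ from below.*

*Proof* We may assume that all $N_j$ are finite. Put $f_{\ell+1}=\varphi$, $\Psi_j=\Psi_{f_j}$ for $j\ge1$, and $\Psi_0(\lambda)=-\langle c(\lambda),x^0\rangle$.

For $1\le j\le\ell+1$, the gradient of $\Psi_{j-1}$ at $\lambda$ has entries $\langle\zeta_i,x^{j-1}\rangle$, where $x^{j-1}$ corresponds to the cost $c(\lambda)$. Using this point as a candidate in the minimum that defines $\Psi_j(\lambda')$, we get

$$\Psi_j(\lambda')\ge\Psi_j(\lambda)+\nabla\Psi_{j-1}(\lambda)^{\mathsf T}(\lambda'-\lambda)-\operatorname{gap}(x^{j-1};f_j,c(\lambda)).$$

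Apply Lemma 7.1 on each segment, and then the triangle inequality in $L^2$. With $\mathsf d_j=\mathsf d(\Psi_j)$, this gives

$$\mathsf d_{j-1}\le\mathsf d_j+3\sqrt{N_j\mu_j}\quad(1\le j\le\ell),\qquad\mathsf d_\ell\le3\sqrt\epsilon.$$

Since $\Psi_0$ is affine, $\mathsf d_0\ge\sqrt{\tau/8}$.

Let $\bar{\mathsf d}_j=\min\{\mathsf d_j,\sqrt\tau/40\}$. If $\mathsf d_j<\sqrt\tau/40$, Lemma 7.2 gives $\sqrt{\mu_j}\le40\,\mathsf d_j/\sqrt n$, and hence

$$\bar{\mathsf d}_{j-1}\le\big(1+120\sqrt{N_j/n}\big)\,\bar{\mathsf d}_j.$$

If $\mathsf d_j\ge\sqrt\tau/40$, this inequality is trivial. Multiplying over $j$, we obtain

$$\frac{\sqrt\tau}{40}\le3\sqrt\epsilon\,\exp\Big(120\sum_j\sqrt{N_j/n}\Big).$$

Taking logarithms finishes the proof. □

### 7.2 Sampled Scenarios

**Lemma 7.3** *In model (2), suppose that $n$ indices each have probability $\pi$, where $(K\pi)^2\ge8n$. Number them $1,\dots,n$. With probability at least $1-2/n$, the function $\varphi$ has a corner of order $n$ and size $1/(2K)$ for the costs $c(\lambda)=-K^{-1}\sum_i\lambda_ie_i$.*

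*Proof* Let $x_i^*$ be the smallest demand sampled with index $i$, or $1$ if there is none. Put $x^*=\sum_{i\le n}x_i^*e_i$. For $0\le t<1$, we have $\mathbb P(x_i^*>t)=(1-\pi t)^K\le e^{-K\pi t}$. Hence

$$\mathbb E(x_i^*)^2\le2/(K\pi)^2,\qquad\mathbb E(x_i^*)^4\le24/(K\pi)^4.$$

For $i\ne i'$ and $t,t'\in[0,1)$,

$$\mathbb P(x_i^*>t,\ x_{i'}^*>t')=(1-\pi t-\pi t')^K\le\mathbb P(x_i^*>t)\,\mathbb P(x_{i'}^*>t').$$

Integration against $4tt'\,dt\,dt'$ shows that the squares have nonpositive covariances. Thus $\|x^*\|^2$ has mean at most $1/4$ and variance at most $3/(8n)$. By Chebyshev's inequality, $\|x^*\|^2\le3/4$ with probability at least $1-2/n$.

On this event all $n$ indices have been sampled, and $\varphi(x^*)=0$. For $\lambda\in[0,1]^n$ and every $x$,

$$\varphi(x)\ge\frac1K\sum_{i\le n}(\langle e_i,x\rangle-x_i^*)_+\ge-\langle c(\lambda),x-x^*\rangle.$$

So $x^*$ is optimal for $c(\lambda)$. The point $x^*-e_i/2$ has squared norm at most $3/4+1/4$, and $\varphi$ vanishes there. When $\lambda_i<0$, it improves on $x^*$ by $|\lambda_i|/(2K)$. □

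**Theorem 7.2** *Consider model (2) with $K\ge3$.*

*(i) Let $n=\min\{\dim\mathcal H,\lfloor K^{2/3}/2\rfloor\}$, and let the indices be uniform on $\{1,\dots,n\}$. There is a cost distribution, independent of the sampled scenarios, with the following property. With probability at least $1-2/n$ over the scenarios, every homotopy of accuracy $\epsilon$ satisfies*

$$\sum_j\sqrt{N_j}\ge\frac{\sqrt n}{240}\ln\frac1{28800K\epsilon}.$$

*(ii) If $\mathcal H$ is infinite-dimensional, there is a single scenario distribution for which the same conclusion holds for all large $K$, with $n=\Omega(K^{2/3}(\ln K)^{-4/3})$.*

*Proof* For (i), apply Lemma 7.3 with $\pi=1/n$, and then Theorem 7.1.

For (ii), divide the indices into blocks of sizes $2^l$, $l\ge1$. Choose block $l$ with probability $1/(l(l+1))$, and then choose an index uniformly within it. Lemma 7.3 applies with $n=2^l$ whenever $8\cdot2^{3l}l^2(l+1)^2\le K^2$. Take the largest such $l$. □

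**Corollary 7.1** *In Theorem 7.2(i), let $K$ be large, $\dim\mathcal H\ge K^{2/3}$ and $\epsilon\le K^{-2}$. With probability $1-O(K^{-2/3})$, the least length of a short-step homotopy of accuracy $\epsilon$ is*

$$\Theta\big(K^{1/3}\ln(1/\epsilon)\big).$$

*On the same event, every homotopy of accuracy $\epsilon$ and length $O(\ln(1/\epsilon))$ has $\max_jN_j=\Omega(K^{2/3})$.*

*Proof* Both lower bounds follow from Theorem 7.2. For the upper bound, note that $\|c\|\le1$, and that $Z_0=1$ in Remark 6.1. Take $x^0=0$ and $\mu_j=(2/\beta)\gamma^{j-1}$, with the short-step value of $\gamma$. The functions $f_j=\eta(\mu_j,\cdot)-\langle c,\cdot\rangle$ do not depend on $c$. By the proof of Theorem 6.1, they form a short-step homotopy with the required accuracy and length. □

The second statement shows that the order $K^{2/3}$ in Lemma 6.2 is optimal as well.

### 7.3 Necessity of the Assumptions

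**Theorem 7.3** *Let $\mathcal H$ be infinite-dimensional. In each case below, there is an instance satisfying Assumption 3.1, with $m_1=0$ and $\|t_j^{(k)}\|\le1$, that has a corner of the stated order $n$. For the associated costs, short-step homotopies of accuracy $\epsilon$ therefore have length $\Omega(\sqrt n\ln(1/\epsilon))$ as $\epsilon\to0$.*

*(a) The right-hand sides are deterministic, $R=1$, $\chi=2$, $m_2$ is any even number, and $n=Km_2/2$.*

*(b) Assumption 3.3 holds with $m_2=\chi=\Lambda=2$, the radius is $R=\sqrt K$, and $n=K$.*

*(c) Assumption 3.3 holds with $\Lambda=R=1$, the recourse is fixed, $m_2=O(\ln K)$, and $n=K$.*

*Proof* Write $x_i=\langle e_i,x\rangle$.

For (a), take $\varphi(x)=\sum_{i\le n}(x_i)_+$ on the ball, with $m_2/2$ terms per scenario, and let $x^*=0$. For (b), take $\varrho^{(k)}(x)=(x_k-h_k)_+$ with $h_k$ uniform on $[0,1]$, and let $x^*=\sum_kh_ke_k$. In both cases set $\bar c=0$ and $\zeta_i=e_i$. The point $x^*$ is optimal for $\lambda\in[0,1]^n$, and comparison with the feasible points $x^*-e_i$ gives a corner of size one.

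For (c), let $p$ be the least positive integer with $24p(2/3)^{p-1}<K^{-1/2}$, and put $m_2=2p$. In scenario $k$, set $y_0=\frac23x_k$ and minimize $\sum_{j=1}^p4^{-j}y_j$ subject to

$$y_j\ge V_j(y_{j-1}):=\max\{\tfrac32y_{j-1}-h_j^+,\ -\tfrac32y_{j-1}-h_j^-\},\qquad1\le j\le p.$$

All $h_j^\pm$ are independent and uniform on $[10p,12p]$. Their densities equal $1/m_2$, so $\Lambda=1$ is admissible.

Let $\hat y_0=y_0$ and $\hat y_j=V_j(\hat y_{j-1})$. For a feasible $y$, put $\Delta_j=y_j-V_j(y_{j-1})\ge0$. Each $V_j$ is $\frac32$-Lipschitz, so

$$y_j-\hat y_j\ge\Delta_j-\sum_{i<j}(3/2)^{j-i}\Delta_i.$$

Since $\sum_{l\ge1}(3/8)^l=3/5$, it follows that

$$\sum_j4^{-j}(y_j-\hat y_j)\ge\tfrac25\sum_j4^{-j}\Delta_j.$$

Thus $\hat y$ is optimal. The level sets are bounded, which gives strict dual feasibility.

Away from finitely many points, $\hat y_j$ has slope $\pm(3/2)^{j-1}$ as a function of $x_k$. The slope of $\varrho^{(k)}$ is then $\frac23\sum_j\pm(3/8)^j$. Because $3/8<1/2$, this number determines all the signs. Consequently, $\hat y_p$ is affine on every interval on which $\varrho^{(k)}$ is affine.

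Each $V_j$ maps $[-12p,12p]$ into itself. Such an interval, if contained in $[-1,1]$, therefore has length at most $24p(2/3)^{p-1}<K^{-1/2}$. Hence $\varrho^{(k)}$ has a breakpoint $x_k^*$ with $|x_k^*|\le1/(2\sqrt K)$.

The point $x^*=\sum_kx_k^*e_k$ has norm at most $1/2$. Let $-\bar c$ be the vector of left slopes at these breakpoints, and let $\zeta_k$ be $e_k$ times the jump in slope. Then $-c(\lambda)\in\partial\varphi(x^*)$ for $\lambda\in[0,1]^K$. If $\lambda_k<0$, a fixed small move along the left affine piece improves the objective by a positive multiple of $|\lambda_k|$. This is a corner of order $K$ and positive size. In this case both the size and the cost distribution depend on the sample. □

**Table 1** Coefficient of the logarithmic factor in the number of short steps. The lower bounds are for homotopies with small $\epsilon$.

| Setting | Upper bound | Lower bound |
|---|---|---|
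| Arbitrary right-hand sides | $O(\sqrt{m_1+Km_2})$ [1] | $\Omega(\sqrt{Km_2})$, Theorem 7.3(a) |
| Assumptions 3.1–3.3, with $m_1,m_2,\chi,\Lambda,R$ fixed | $O(K^{1/3})$, Theorem 6.1 | $\Omega(K^{1/3})$, Theorem 7.2 |
| As in the second row, but $R=\sqrt K$ | $O(\sqrt K)$, Theorem 6.1 | $\Omega(\sqrt K)$, Theorem 7.3(b) |
| As in the second row, but $m_2=O(\ln K)$ and $\chi$ unrestricted | $O(\sqrt{K\ln K})$ [1] | $\Omega(\sqrt K)$, Theorem 7.3(c) |

## 8 Concluding Remarks

For arbitrary right-hand sides, no short-step homotopy improves the factor $\sqrt{Km_2}$ in [1]. Under Assumptions 3.1–3.3, with the other parameters fixed, the best dimension-independent factor is $K^{1/3}$. It is attained by a method that still solves one small problem per scenario at each iteration. Under the same assumptions, the long-step bound improves from $K$ to $K^{2/3}$.

The lower bounds concern homotopies as in Definition 7.1. They do not cover predictor steps or schedules adapted to the realized cost. For long steps they bound the gap left by an update, rather than the number of Newton steps actually taken. They also do not bound arithmetic work, since a large gap can be closed by other means, as in the recent algorithm of Jiang, Kyng and Zöcklein [21]. We do not know whether predictor steps can lower the exponent below $1/3$, or whether the factor $\chi$ can be removed from Theorem 6.1.

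## References

1. Alzalg, B.: Logarithmic-barrier decomposition interior-point methods for stochastic linear optimization in a Hilbert space. Manuscript, Optimization Online (2019)
2. Zhao, G.: A log-barrier method with Benders decomposition for solving two-stage stochastic linear programs. Math. Program. **90**, 507–536 (2001)
3. Nesterov, Yu., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
4. Lee, Y.T., Sidford, A.: Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033 (2019)
5. Mehrotra, S., Özevin, M.G.: Convergence analysis of a weighted barrier decomposition algorithm for two stage stochastic programming. Technical Report 2007-07, Northwestern University (2007)
6. Dunagan, J., Spielman, D.A., Teng, S.-H.: Smoothed analysis of condition numbers and complexity implications for linear programming. Math. Program. **126**, 315–350 (2011)
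7. Portnoy, S., Koenker, R.: The Gaussian hare and the Laplacian tortoise. Statist. Sci. **12**, 279–300 (1997)
8. Bubeck, S., Cohen, M.B., Lee, Y.T., Li, Y.: An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. Proc. STOC, 1130–1137 (2018)
9. Pirau, V., Hildebrand, R.: Improving the lower bound on the barrier parameter. arXiv:2612.13010 (2026)
10. Nesterov, Yu., Todd, M.J.: On the Riemannian geometry defined by self-concordant barriers and interior-point methods. Found. Comput. Math. **2**, 333–361 (2002)
11. Zong, M., Lee, Y.T., Yue, M.-C.: Short-step methods are not strongly polynomial-time. arXiv:2201.02768 (2022)
12. Allamigeon, X., Gaubert, S., Vandame, N.: No self-concordant barrier interior point method is strongly polynomial. arXiv:2201.02186 (2022)
13. Bach, F.: Self-concordant analysis for logistic regression. Electron. J. Stat. **4**, 384–414 (2010)
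14. Mangoubi, O., Vishnoi, N.K.: Sampling from log-concave distributions over polytopes via a soft-threshold Dikin walk. arXiv:2206.09384 (2022)
15. Ekbatani, F., Natura, B., Végh, L.A.: Circuit imbalance measures and linear programming. In: Surveys in Combinatorics 2022. Cambridge University Press (2022)
16. Langford, J., Shawe-Taylor, J.: PAC-Bayes & margins. Advances in Neural Information Processing Systems **15** (2002)
17. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**, 193–205 (2001)
18. Nesterov, Yu.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
19. Renegar, J.: Linear programming, complexity theory and elementary functional analysis. Math. Program. **70**, 279–351 (1995)
20. Rockafellar, R.T.: The elementary vectors of a subspace of $R^N$. In: Combinatorial Mathematics and Its Applications, 104–127. University of North Carolina Press (1969)
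21. Jiang, S., Kyng, R., Zöcklein, G.: Solving linear programs in truly matrix multiplication time. arXiv:2612.24403 (2026)
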